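\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xa}{x_{\mathrm{ave}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Multiscale Clock Rates for Gossip on Random Geometric Graphs: Single-Hop Push-Sum and a Tight Range--Cost Tradeoff for Oblivious Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far messages must travel for gossip averaging to be efficient on a random geometric graph with $n$ nodes and radius $\sqrt{c\log n/n}$, $c>5$. For final accuracy $\epsilon$, the multiscale gossip algorithm of Tsianos and Rabbat uses $O(n\log\log n\log(n/\epsilon))$ transmissions, synchronized phases, and routes of $O(n^{1/3})$ hops. Path averaging uses $O(n\log(1/\epsilon))$ transmissions and routes of order $\sqrt{n/\log n}$ hops. We show that ordinary push-sum needs only $O(n\log(n/\epsilon))$ transmissions, all between neighbours and with no phases, when its links are given suitable fixed, unequal clock rates. We then consider all oblivious schemes, in which routes are drawn independently from a fixed distribution and the updates are arbitrary. If routes have at most $h\le n/8$ hops and $\epsilon$ is below a constant, the least possible cost is $\Theta(n\log(1/\epsilon)+n\log n/h)$. Thus our push-sum scheme is order-optimal among single-hop oblivious schemes. Routes of $O(\log n)$ hops suffice to match the cost of path averaging, and at fixed accuracy this order is necessary. On the square grid the optimal cost is $\Theta(n\log(1/\epsilon)+n\log^2 n/h)$.
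\end{abstract}

\section{Introduction}

In distributed averaging, each node $v$ of a graph $G=(V,E)$ with $|V|=n$ holds a number $x_v$, and all nodes must estimate $\xa=\frac1n\sum_v x_v$. Gossip algorithms solve this problem through exchanges triggered by independent random clocks~\cite{boyd}. They suit wireless sensor networks because no node waits for another or keeps track of the progress of the computation. Their energy use is measured by the number of single-hop transmissions.

On random geometric graphs, the efficient gossip algorithms rely on long routes. Path averaging~\cite{path} attains a cost linear in $n$ by sending messages across a constant fraction of the network. Multiscale gossip, due to Tsianos and Rabbat~\cite{tr}, shortens the longest route to $O(n^{1/3})$ hops. In return it pays extra logarithmic factors, and the levels of its hierarchy must run one after another. The bounds for accelerated gossip between neighbours are near $n^{3/2}$, which is described in~\cite{tr} as a barrier. This leaves open how short the routes can be made at near-linear cost.

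We answer this question for graphs of radius $\sqrt{c\log n/n}$ with $c>5$. The idea is to put the hierarchy into the \emph{clock rates}, so that all scales run at once. A few nodes, lying along a sparse system of roads, transmit often, while most nodes transmit at a constant rate. Our first result is that push-sum~\cite{kempe}, with its usual update rule, then reaches accuracy $\epsilon$ in $O(n\log(n/\epsilon))$ messages between neighbours. Compared with~\cite{tr}, this removes the factor $\log\log n$, removes the phases, and reduces the range from $O(n^{1/3})$ hops to one. The bound has the same order as that of~\cite{kempe} for the complete graph.

Our second result determines the optimal cost of oblivious gossip, meaning gossip with independent, identically distributed routes. For routes of at most $h\le n/8$ hops and $\epsilon$ below a constant, it is $\Theta(n\log(1/\epsilon)+n\log n/h)$. In particular, the cost of path averaging is attained with exponentially shorter routes. The lower bound allows unlimited memory, unlimited message size and nonlinear updates. Our schemes load the nodes unevenly, and we show that this cannot be avoided by an oblivious single-hop scheme of near-linear cost.

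Section~\ref{sec:back} fixes the model and reviews earlier work. Section~\ref{sec:alg} describes the algorithms, Section~\ref{sec:res} states the results, and Section~\ref{sec:ana} proves them. Sections~\ref{sec:prac} and~\ref{sec:disc} discuss implementation, limitations and open problems.

\section{Background and Problem Definition}
\label{sec:back}

A \emph{route} is a walk in $G$ with at least one edge. An \emph{oblivious gossip scheme of range $h$} draws, at each iteration, an independent route with at most $h$ edges from a fixed distribution. The nodes on the route then update their states, and all other states stay unchanged. The update may be any function of the states on the route and of randomness that is independent of the input. The initial state of $v$ depends on the input only through $x_v$, and its estimate $z_v$ is a function of its state. The scheme may depend on $G$ and on $\epsilon$. Independent Poisson clocks attached to routes generate such a schedule. Randomized gossip~\cite{boyd} and path averaging~\cite{path} are examples.

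Let $\norm{\cdot}$ be the Euclidean norm. The averaging time $T_\epsilon$ is the least $T$ such that, for every input $x$ and after any number $T'\ge T$ of iterations,
\begin{equation}\label{eq:acc}
\Pr\big(\norm{z-\xa\mathbf 1}>\epsilon\norm{x}\big)\le\epsilon .
\end{equation}
As in~\cite{path}, the \emph{cost} is the expected communication in $T_\epsilon$ iterations. We write it as $\bar kT_\epsilon$, where $\bar k$ is the mean number of edges in a route. Sending a reply along the route changes this by a factor of two. Transmissions are point-to-point and carry real numbers, and their duration is neglected. Logarithms are natural unless a base is shown.

The random geometric graph $G(n,r)$ has $n$ independent uniform points of the unit square as nodes, joined when their distance is at most $r$. We need only a few of its properties. Divide the square into $m\times m$ equal half-open \emph{cells}, $m\ge2$, and put $\nu=n/m^2$. For $b\ge1$, call a network \emph{$b$-regular} if
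\begin{enumerate}
\item[(R1)] nodes in the same cell, or in cells sharing a side, are neighbours;
\item[(R2)] the cell indices of two neighbours differ by at most $3$ in each coordinate;
\item[(R3)] every cell contains between $\nu/b$ and $b\nu$ nodes.
\end{enumerate}
No cell is then empty, so $m^2\le n$. The $\sqrt n\times\sqrt n$ grid is $1$-regular with $m=\sqrt n$. For $r=\sqrt{c\log n/n}$ and fixed $c>5$, the graph $G(n,r)$ is $b$-regular with probability tending to one, where $b=b(c)$, $m=\lceil\sqrt5/r\rceil$ and $\nu=\Theta(\log n)$. This standard fact is recalled in the appendix.

On $G(n,r)$, pairwise averaging between neighbours costs $\Theta((n^2/\log n)\log(1/\epsilon))$~\cite{boyd}. Lifted Markov chains~\cite{lada,jung} and momentum~\cite{even} accelerate neighbour communication. For example, the clustered algorithm of~\cite{lada} costs $O((n/\log n)^{3/2}\log(1/\epsilon))$. The exponent $3/2$ arises because information must cross the diameter while every node, or every cluster, transmits in every round. That count does not apply when rates are unequal.

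Geographic gossip~\cite{geo} introduced multi-hop exchanges. B\'en\'ezit, Dimakis, Thiran and Vetterli~\cite{path} reduced the cost to $O(n\log(1/\epsilon))$ by averaging over whole routes; their proof is for box routing on the torus with $c>10$. This is the best bound we know for oblivious gossip, and its routes have $\Theta(\sqrt{n/\log n})$ hops. Narayanan~\cite{nar} obtained cost $n^{1+o(1)}$ from a hierarchy in which nodes switch one another on and off. The main theorem of~\cite{tr} gives cost $O(n\log\log n\log(1/\epsilon'))$, where $\epsilon'$ is the tolerance of each local computation. With the error bound proved there, final accuracy $\epsilon$ costs $O(n\log\log n\log(n/\epsilon))$.

Some restriction on the schedule is needed for these questions to have content. If nodes may wait for one another, summing up a spanning tree and broadcasting the result takes $2(n-1)$ messages. Token algorithms~\cite{token} likewise save messages by making transmissions depend on earlier receptions. Our upper bounds use no such coordination. Our lower bound does not apply to algorithms that use it, including the phased algorithm of~\cite{tr}.

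Several of our ingredients are known. Push-sum is due to Kempe, Dobra and Gehrke~\cite{kempe}, and its asynchronous convergence on general graphs is studied in~\cite{weighted,iutz}. Unequal clock rates for pairwise averaging are optimized in~\cite{jaf}. The closest precedent for our topology is the pseudo-lifting of Jung, Shah and Shin~\cite{jung}, a synchronous chain that moves mass to a root and back along directed paths arranged in a hierarchy. Our second scheme is ordinary tree aggregation run on random clocks, in the spirit of consensus propagation on a tree~\cite{cp}; its only new feature is the choice of links and rates. Sharing a budget among roads of many scales is familiar from spatial network design~\cite{aldous}. The lower bound uses shifted partitions~\cite{hm} and the path counting of first-passage percolation~\cite{fpp}.

\section{Gossip with Multiscale Clock Rates}
\label{sec:alg}

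Both algorithms use one tree. Let $J=\lceil\log_2m\rceil$. For $0\le j\le J$, a \emph{block of level $j$} is one of the $4^{J-j}$ dyadic squares of side $2^{j-J}$. On the lattice of spacing $2^{-J-1}$, the coordinates of its centre are odd multiples of $2^j$. For $j<J$, the \emph{road} of such a block runs from the centre of its parent block to its own centre, by $2^j$ horizontal lattice steps followed by $2^j$ vertical ones.

Let $\mathcal T$ be the quadtree of blocks, with each edge subdivided into the $2^{j+1}$ steps of its road. We call the vertices of $\mathcal T$ \emph{stations}. Each station has a lattice position, and overlapping roads have separate interior stations. The tree has three properties.
\begin{itemize}
\item Adjacent stations lie in the same cell or in cells sharing a side, since the lattice spacing is less than $1/m$.
\item Every cell contains a leaf, since the leaves have spacing $2^{-J}\le1/m$. We designate one leaf in each cell.
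\item Every cell contains at most $128$ stations. Indeed, a road of level $j$ uses a row whose index is an odd multiple of $2^{j+1}$ and a column whose index is an odd multiple of $2^j$. So a lattice point lies on roads of at most two levels. It lies on at most four roads of each level, since a road stays in the interior of the parent block. Finally, a cell contains at most $16$ lattice points.
\end{itemize}

\subsection{Multiscale push-sum}

Suppose the network is $b$-regular with $\nu=\Theta(\log n)$ and $n$ large. Put
\[
K=\lfloor\nu/(2b)\rfloor,\qquad \Lambda=100+K+4J+b\nu,\qquad B=e^{\Lambda/K}.
\]
Then $\Lambda=\Theta(\log n)$ and $3\le B=O(1)$. We choose directed links $e$, each with a number $q_e$, as follows.

\emph{Trees.} Take two copies of $\mathcal T$, one directed away from its root and one toward it. Assign to all these stations distinct nodes in their respective cells. Let $o$ be the root of the outward tree and $\rho$ the root of the inward tree. Links on roads of level $j$ have $q_e=2^j$.

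\emph{Valve.} Choose $K$ further nodes $a_1,\dots,a_K$ in the cell of $\rho$, and put $a_{K+1}=o$. Add the link $\rho\to a_1$ with $q_e=1/100$. For $1\le i\le K$, add $a_i\to a_{i+1}$ with $q_e=1$ and $a_i\to\rho$ with $q_e=B$.

\emph{Chains.} For each leaf of $\mathcal T$, join its outward copy to its inward copy by a directed path whose links have $q_e=1$. For the designated leaf of a cell, this path passes through all nodes of the cell that have no role yet. For every other leaf it is a single link.

Each cell has enough nodes once $\nu\ge512b$, and every link is an edge of $G$ by (R1). Algorithm~\ref{alg:ps} runs push-sum on these links.

\begin{algorithm}
\caption{Multiscale push-sum at node $u$}
\label{alg:ps}
\begin{algorithmic}[1]
\STATE Set $(s_u,w_u)=(x_u,1)$. The estimate is always $z_u=s_u/w_u$.
\STATE Run an independent Poisson clock of rate $2q_e$ for each outgoing link $e$.
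\STATE When the clock of $u\to v$ rings, halve $(s_u,w_u)$ and send the other half to $v$.
\STATE On receiving a pair, add it to $(s_u,w_u)$.
\end{algorithmic}
\end{algorithm}

In each tree, level $j$ contributes $4^{J-j}\cdot2^{j+1}\cdot2^j=2\cdot4^J<8m^2$ to $\sum_eq_e$. Hence
\begin{equation}\label{eq:rate}
\sum_eq_e\le16m^2J+K(B+1)+1+n=O(n).
\end{equation}
The valve sends almost all mass that leaves $\rho$ straight back. This makes the error decay at a rate independent of $n$, even though a trip around the network takes time of order $\log n$.

\subsection{A scheme of range $h$}
\label{sec:range}

Now consider any $b$-regular network and any integer $h\ge1$. One node of each cell, its \emph{head}, simulates all stations in that cell. On each road, keep the two ends and every $h$-th station, and link consecutive kept stations. A road of level $j$ then has $\lceil2^{j+1}/h\rceil$ links. Give each of them a clock of rate
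\[
\lambda_j=2^{j/2}+2^j\nu/J .
\]
Attach every node of $G$ as a child of the designated leaf in its cell, by a link of rate $1$.

A link spanning $k\le h$ lattice steps is routed through the heads of the cells it crosses, in at most $k$ hops. A link whose ends are simulated by the same node is assigned an arbitrary one-edge route from that node.

Every vertex of this tree holds two numbers $(s,y)$. They start at $(x_v,0)$ for an attached node $v$, and at $(0,0)$ for a station. When a link rings, three things happen in order.
\begin{enumerate}
\item The child adds its $s$ to the parent's $s$ and resets its own $s$ to zero.
\item If the parent is the root, it sets $y=s/n$.
\item The child copies the parent's $y$.
\end{enumerate}
The estimate of a node is the $y$ of its attached vertex. Nodes in the interior of a route only relay.

\section{Main Results}
\label{sec:res}

The first theorem improves the scaling law of multiscale gossip while using only neighbour communication.

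\begin{thm}\label{th:ps}
Fix $c>5$ and let $r=\sqrt{c\log n/n}$. There is a constant $A=A(c)$ such that, with probability tending to one, $G(n,r)$ has the following property. For every input $x$ and every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, multiscale push-sum satisfies
\[
\max_v|z_v-\xa|\le\epsilon\norm{x}/\sqrt n
\]
at all times after the first $An\log(n/\epsilon)$ single-hop messages. In particular, its cost is $O(n\log(n/\epsilon))$.
\end{thm}

Here $\epsilon$ is the final accuracy, and the algorithm does not depend on it. Longer routes reduce the term $n\log n$.

\begin{thm}\label{th:up}
On every $b$-regular network, for every $h\ge1$ and $0<\epsilon\le1/2$, the scheme of Section~\ref{sec:range} has cost
\[
O\Big(n\log\frac1\epsilon+\frac{m^2\log^2m}{h}\Big).
\]
It is oblivious, has range $h$, and does not depend on $\epsilon$. Each node stores $O(1)$ numbers and each message carries one.
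\end{thm}

No oblivious scheme does better, whatever its update rule.

\begin{thm}\label{th:low}
On every $b$-regular network, for $1\le h\le n/8$ and $0<\epsilon\le1/(144b)$, every oblivious gossip scheme of range $h$ has cost
\[
\Omega\Big(n\log\frac1\epsilon+\frac{m^2\log^2m}{h}\Big).
\]
\end{thm}

Substituting $m^2=\Theta(n/\log n)$ and $m^2=n$ gives the tradeoff in the two standard topologies.

\begin{cor}\label{cor}
For $1\le h\le n/8$ and $\epsilon$ below a constant (depending on $c$), the least cost of an oblivious gossip scheme of range $h$ is
\begin{enumerate}
\item $\Theta(n\log(1/\epsilon)+n\log n/h)$ on $G(n,r)$ with fixed $c>5$, with probability tending to one;
\item $\Theta(n\log(1/\epsilon)+n\log^2n/h)$ on the $\sqrt n\times\sqrt n$ grid.
\end{enumerate}
\end{cor}

With $h=1$, the corollary shows that Theorem~\ref{th:ps} is order-optimal among single-hop oblivious schemes for all such $\epsilon$. At a fixed small accuracy, linear cost is possible exactly when $h=\Omega(\log n)$ on $G(n,r)$, and exactly when $h=\Omega(\log^2n)$ on the grid. Table~\ref{tab} compares the bounds.

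\begin{table}[h]
\caption{Orders of cost and range on $G(n,r)$ for final accuracy $\epsilon$.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Cost & Range & Oblivious\\
\hline
Randomized gossip~\cite{boyd} & $(n^2/\log n)\log(1/\epsilon)$ & $1$ & yes\\
Clustered lifting~\cite{lada} & $(n/\log n)^{3/2}\log(1/\epsilon)$ & $O(1)$ & no\\
Path averaging~\cite{path} & $n\log(1/\epsilon)$ & $\sqrt{n/\log n}$ & yes\\
Multiscale gossip~\cite{tr} & $n\log\log n\log(n/\epsilon)$ & $n^{1/3}$ & no\\
\hline
Theorem~\ref{th:ps} & $n\log(n/\epsilon)$ & $1$ & yes\\
Theorem~\ref{th:up} & $n\log(1/\epsilon)$ & $\log n$ & yes\\
\hline
\end{tabular}
\end{table}

\section{Analysis}
\label{sec:ana}

We prove the upper bounds in continuous time, using two elementary facts derived in the appendix. First, if $Y$ is a sum of independent exponential variables with rates at least $q$, then
\begin{equation}\label{eq:exp}
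\Pr(Y>y)\le e^{q\E Y-qy/2}.
\end{equation}
Second, if the clocks have total rate $\lambda\ge1$, then
\begin{equation}\label{eq:poi}
\Pr(\text{at least $3\lambda t$ rings by time $t$})\le e^{-t}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:ps}}

Fix a $b$-regular realization of the graph, with $n$ large. A \emph{tour} is a directed cycle that starts at $\rho$, passes through the whole valve, descends the outward tree, follows a chain, and climbs the inward tree to $\rho$. There are $4^J\le4n$ tours. Each road contributes $2$ to $\sum 1/q_e$, so
\begin{equation}\label{eq:tour}
\sum_{e\in\gamma}1/q_e\le\Lambda\qquad\text{for every tour }\gamma .
\end{equation}
Deleting $\rho$ leaves an acyclic digraph, and every directed path in it is part of a tour.

Put $\mu_v=s_v-\xa w_v$, so that $\sum_v\mu_v=0$ and $z_v-\xa=\mu_v/w_v$. We may assume $\mu(0)\ne0$. All processes are taken right-continuous. We first show that $\mu$ decays quickly.

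\begin{lem}\label{lem:drift}
For all $t\ge0$, $\E\norm{\mu(t)}_1\le2e^{\Lambda-0.49t}\norm{\mu(0)}_1$.
\end{lem}

\begin{proof}
Set $f(\rho)=0$ and $f(a_i)=B^{i-1}$ for $1\le i\le K$. For every other node set $f(u)=e^{d(u)}$, where $d(u)$ is the maximum of $\sum1/q_e$ over directed paths from $u$ to $\rho$. By~\eqref{eq:tour}, $1\le f(u)\le e^\Lambda=B^K$ for $u\ne\rho$. Define
\[
\Delta(u)=\sum_{u\to v}q_{uv}\big(f(v)-f(u)\big).
\]
At the root, $\Delta(\rho)=1/100$. In the valve, $f(a_{i+1})\le Bf(a_i)$ for $1\le i\le K$, so
\[
\Delta(a_i)\le(B-1)f(a_i)-Bf(a_i)=-f(a_i).
\]
Any other node $u$ has an outgoing link, and each such link satisfies $q_{uv}\ge1$ and $f(v)\le e^{-1/q_{uv}}f(u)$. Since $q(1-e^{-1/q})\ge1/2$ for $q\ge1$, we get $\Delta(u)\le-f(u)/2$.

Let $\Phi=\sum_uf(u)|\mu_u|$. Because $\mu$ sums to zero, $|\mu_\rho|\le\sum_{u\ne\rho}|\mu_u|\le\Phi$, and hence $\norm{\mu}_1\le2\Phi$. A ring of $u\to v$ halves $|\mu_u|$ and raises $|\mu_v|$ by at most $|\mu_u|/2$. The increment of $\Phi$ is therefore at most $\frac12|\mu_u|(f(v)-f(u))$. This link rings at rate $2q_{uv}$, so
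\[
\frac{d}{dt}\E\Phi\le\E\sum_u|\mu_u|\Delta(u)\le\Big(-\frac12+\frac1{100}\Big)\E\Phi .
\]
The lemma follows from $\Phi(0)\le e^\Lambda\norm{\mu(0)}_1$.
\end{proof}

Lemma~\ref{lem:drift} does not yet control the estimates, because the weights $w_v$ may be small. Following a single sequence of messages along a road of $\Theta(m)$ links gives only the lower bound $2^{-\Theta(m)}$. The next three lemmas avoid bounding the weights at any fixed time.

Fix $t\ge14$ and let $\theta=e^{-t/20}\norm{\mu(0)}_1$. Call $v$ \emph{accurate} at time $\tau$ if $|z_v(\tau)-\xa|\le\theta$. Call a tour \emph{swept} if its nodes other than $\rho$, taken in order, are accurate at some nondecreasing sequence of times in $[t/2,t]$.

\begin{lem}\label{lem:sweep}
If $\rho$ is accurate throughout $[t/2,t]$ and every tour is swept, then every node is accurate at time $t$.
\end{lem}

\begin{proof}
A message leaves the sender's estimate unchanged. It replaces the receiver's estimate by a convex combination of the two estimates. So an accurate node can become inaccurate only by hearing from an inaccurate one.

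Suppose $v$ is inaccurate at time $t$. Either it has been inaccurate since $t/2$, or it last became inaccurate on hearing from an inaccurate node. In the second case, repeat the argument for that node at that time. We never meet $\rho$, so the process stops by acyclicity. It yields a directed path $u_1,\dots,u_p=v$ avoiding $\rho$, and times $t/2=\sigma_1\le\dots\le\sigma_{p+1}=t$, such that $u_i$ is inaccurate throughout $[\sigma_i,\sigma_{i+1}]$.

This path is part of a swept tour. Thus there are times $t/2\le\tau_1\le\dots\le\tau_p\le t$ with $u_i$ accurate at $\tau_i$. Now $\tau_1\ge\sigma_1$, and $\tau_i\ge\sigma_i$ forces $\tau_i>\sigma_{i+1}$. By induction $\tau_p>t$, a contradiction.
\end{proof}

To check these hypotheses, fix the ring times of all clocks and introduce a particle $X$. Whenever a link out of its position rings, the particle crosses that link with probability $1/2$, using a fresh coin. Let $Q$ be the law of the particle started at $\rho$ at time $0$, given the clocks.

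\begin{lem}\label{lem:doob}
The $Q$-probability that the particle occupies an inaccurate node at some time in $[t/2,t]$ is at most $\norm{\mu(t/2)}_1/\theta$.
\end{lem}

\begin{proof}
Keep the clocks fixed, and first let $X_0$ be uniform on $V$. By induction on the rings,
\[
\Pr(X_\tau=v)=w_v(\tau)/n,\qquad
\E\big[\mu_{X_0}(0)\mathbf 1\{X_\tau=v\}\big]=\mu_v(\tau)/n .
\]
Hence $Z_\tau:=z_{X_\tau}(\tau)-\xa$ equals $\E[\mu_{X_0}(0)\mid X_\tau]$. By the Markov property, it also equals $\E[\mu_{X_0}(0)\mid X_\sigma,\ \tau\le\sigma\le t]$. So $Z$ is a martingale when read backward from $t$ to $t/2$, and it has finitely many steps. Doob's maximal inequality gives
\[
\Pr\Big(\max_{t/2\le\tau\le t}|Z_\tau|>\theta\Big)\le\frac{\E|Z_{t/2}|}{\theta}=\frac{\norm{\mu(t/2)}_1}{n\theta}.
\]
Conditioning on $X_0=\rho$ multiplies this bound by at most $n$.
\end{proof}

\begin{lem}\label{lem:guide}
Except on a set of clock realizations of probability $n^{O(1)}e^{-\Omega(t)}$, the following holds for every tour. A particle at $\rho$ at time $t/2$ follows that tour and completes it by time $t$ with probability at least $\frac12e^{-t/20}$. The implied constants depend only on $c$.
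\end{lem}

\begin{proof}
Fix a tour. A \emph{guided} particle starts at $\rho$ at time $t/2$ and stops when it completes the tour. It tosses its coin as usual when the next link of the tour rings, but ignores rings of all other links out of its position. Let $Y$ be its travel time and $R$ the number of rings it ignores. Given the clocks, the ordinary particle follows any guided trajectory with $2^{-R}$ times the guided probability.

Now average over both clocks and coins. By the strong Markov property, the stays at successive nodes are independent, and the stay before crossing $e$ is exponential with rate $q_e$. By~\eqref{eq:exp} and~\eqref{eq:tour},
\[
\Pr(Y>t/2)\le e^{\Lambda/100-t/400}.
\]
Rings are ignored only at the $K$ valve nodes and at $J$ branch points of the outward tree. At each of these, the particle leaves at rate $q_e$ and ignores rings at rate at most $2Bq_e$, since $B\ge3$. The number $R'$ of rings ignored there is thus dominated by the number of failures before the first success in trials with success probability $p=1/(1+2B)$. With $\eta=\log(1+p/2)$,
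\[
\E e^{\eta R'}\le\frac{p}{1-(1-p)(1+p/2)}\le2 .
\]
Therefore
\[
\Pr(Y>t/2\text{ or }R>t/20)\le\delta:=e^{\Lambda/100-t/400}+2^{K+J}e^{-\eta t/20}.
\]
By Markov's inequality, outside a set of clock realizations of probability $2\delta$, the guided particle has $Y\le t/2$ and $R\le t/20$ with conditional probability at least $1/2$. The ordinary particle then completes the tour in time with probability at least $\frac122^{-t/20}\ge\frac12e^{-t/20}$.

A union bound over tours gives exceptional probability at most $8n\delta$. This has the stated form, since $\Lambda,K,J=O(\log n)$ and $\eta=\Omega(1)$.
\end{proof}

We now combine the lemmas. Let $N_\rho$ count the rings of $\rho\to a_1$ in $[0,t]$. It is Poisson with mean $t/50$, so $\E2^{N_\rho}=e^{t/50}$. By Markov's inequality and Lemma~\ref{lem:drift}, the bounds
\[
2^{N_\rho}\le e^{t/20},\qquad \norm{\mu(t/2)}_1\le e^{-t/5}\norm{\mu(0)}_1
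\]
hold except with probability $e^{-0.03t}+2e^{\Lambda-0.04t}$. Fix clocks for which these bounds and the conclusion of Lemma~\ref{lem:guide} hold.

By Lemma~\ref{lem:doob}, any event of $Q$-probability greater than $e^{-3t/20}$ contains a trajectory that occupies only accurate nodes during $[t/2,t]$. We apply this twice.
\begin{itemize}
\item The particle stays at $\rho$ throughout $[0,t]$ with probability $2^{-N_\rho}\ge e^{-t/20}$. So $\rho$ is accurate throughout $[t/2,t]$.
\item For any tour, the particle stays at $\rho$ until $t/2$ and then completes that tour by time $t$ with probability at least $\frac12e^{-t/10}$. This exceeds $e^{-3t/20}$ because $t\ge14$. So every tour is swept.
\end{itemize}
Lemma~\ref{lem:sweep} now gives
\[
\Pr\Big(\max_v|z_v(t)-\xa|>e^{-t/20}\norm{\mu(0)}_1\Big)\le n^{O(1)}e^{-\Omega(t)} .
\]

Take $t$ to be a large constant times $\log(n/\epsilon)$, so that the right side and $e^{-t}$ are each at most $\epsilon/2$, and $e^{-t/20}\le\epsilon/n$. Since $\norm{\mu(0)}_1\le\sqrt n\norm{x}$, the error at time $t$ is then at most $\epsilon\norm{x}/\sqrt n$, except with probability $\epsilon/2$. The largest error never increases, because updates are convex combinations. By~\eqref{eq:rate} and~\eqref{eq:poi}, only $O(nt)$ messages are sent by time $t$, except with probability $\epsilon/2$. This proves Theorem~\ref{th:ps}.\hfill$\square$

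\subsection{Proof of Theorem~\ref{th:up}}

The routes on a road of level $j$ have total length at most $2^{j+1}$. So the expected number of route edges used per unit time is at most
\begin{equation}\label{eq:rate2}
n+\sum_{j<J}4^{J-j}2^{j+1}\lambda_j
=n+2\cdot4^J\sum_{j<J}\Big(2^{-j/2}+\frac\nu J\Big)=O(n).
\end{equation}
Consider the path between an attached node and the root. The time for its links to ring in order, in either direction, is a sum of independent exponentials with rates at least $1$. Its mean is at most
\[
1+\sum_{j<J}\frac{1+2^{j+1}/h}{\lambda_j}\le\Lambda_h:=5+\frac{2J^2}{\nu h}.
\]
Let $U_\uparrow$ be the set of nodes whose value has not reached the root by time $t/2$. Let $U_\downarrow$ be the set of nodes whose path does not ring in downward order during $(t/2,t]$. By~\eqref{eq:exp}, each set has expected size at most $ne^{\Lambda_h-t/4}$.

At time $\tau$, the root's $y$ equals $\frac1n\sum_{v\in I(\tau)}x_v$, where $I(\tau)$ is the increasing set of nodes whose values have arrived. By the Cauchy--Schwarz inequality, its squared error is at most $(n-|I(\tau)|)\norm{x}^2/n^2$.

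Every other $y$ is a copy of the root's $y$ at some earlier time, with initial values counted as copies from time $0$. A parent's copy is never older than its child's, so copying never makes a value older. Hence, from time $t$ on, every node outside $U_\downarrow$ holds a copy from time $t/2$ or later, and has squared error at most $|U_\uparrow|\norm{x}^2/n^2$. Nodes in $U_\downarrow$ have squared error at most $\norm{x}^2/n$. At all times from $t$ on, therefore,
\[
\norm{z-\xa\mathbf 1}^2\le\frac{|U_\uparrow|+|U_\downarrow|}{n}\norm{x}^2 .
\]
The right side exceeds $\epsilon^2\norm{x}^2$ with probability at most $2\epsilon^{-2}e^{\Lambda_h-t/4}$. For $t=4\Lambda_h+4\log(4/\epsilon^3)$, this equals $\epsilon/2$, and also $e^{-t}\le\epsilon/2$. By~\eqref{eq:poi}, $T_\epsilon\le\lceil3\lambda t\rceil$, where $\lambda$ is the total clock rate. By~\eqref{eq:rate2}, $\lambda\bar k=O(n)$. The cost is thus
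\[
O(nt)=O\big(n\log(1/\epsilon)+m^2J^2/h\big).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:low}}

Fix a scheme with $T=T_\epsilon<\infty$. Given a nonempty set $S\subseteq V$, call its nodes \emph{informed} at the start. Whenever a route contains an informed node, all its nodes become informed. Let $U$ be the set of nodes still uninformed after $T$ iterations.

\begin{lem}\label{lem:inf}
If $|S|=\alpha n$, then $\E|U|\le(2\epsilon+\epsilon^2/\alpha)n$.
\end{lem}

\begin{proof}
Run the scheme on the inputs $\mathbf 1_S$ and $-\mathbf 1_S$, with the same routes and the same auxiliary randomness. The two averages are $\pm\alpha$. A node of $U$ has the same estimate in both runs, so its two squared errors sum to at least $2\alpha^2$. By~\eqref{eq:acc}, with probability at least $1-2\epsilon$, each run has total squared error at most $\epsilon^2\alpha n$. On that event $|U|\le\epsilon^2n/\alpha$.
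\end{proof}

\emph{The accuracy term.} Let $p_v$ be the probability that a route contains $v$. Then $\sum_vp_v\le\bar k+1\le2\bar k$. The $\lfloor n/2\rfloor$ nodes with smallest $p_v$ therefore have $p_v\le4\bar k/n\le1/2$. Let $S$ consist of the other nodes. A node outside $S$ that lies on no route stays uninformed, so Lemma~\ref{lem:inf} gives
\[
\frac n3e^{-8\bar kT/n}\le\E|U|\le4\epsilon n .
\]
Since $12\epsilon\le\sqrt\epsilon$, it follows that
\begin{equation}\label{eq:first}
\bar kT\ge\frac n{16}\log\frac1\epsilon .
\end{equation}

It remains to show $\bar kT=\Omega(m^2\log^2m/h)$. If $m$ is bounded or $h>\sqrt m$, this quantity is $O(n)$, and~\eqref{eq:first} suffices. So assume that $m$ is large and $h\le\sqrt m$. We will show that information is delayed at each of $\Omega(\log m)$ distance scales, and that these scales compete for one budget.

\emph{Step 1: boxes.} Extend the cells to the whole plane and group them into \emph{boxes} of $3h\times3h$ cells. Measure distance between boxes in the maximum norm of their indices, so that each box has eight neighbours. By (R2), a route with $k\le h$ edges has cell indices differing by at most $3k$ in each coordinate. Its nodes therefore lie within a $2\times2$ array of boxes.

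Call a route \emph{split} if its nodes lie in more than one box. Under a uniformly random shift of the boxes by whole cells, a route with $k$ edges is split with probability at most $2k/h$. Fix a shift for which a random route is split with probability at most $2\bar k/h$.

An iteration \emph{activates} box $D$ if its route is split and has a node in $D$. Let $\pi_D$ be the probability of this event. Then
\[
\sum_D\pi_D\le\Pi:=8\bar k/h .
\]

Put $M=m/(3h)\ge\sqrt m/3$. Let $S$ consist of the nodes in cells contained in the left quarter of the square. For large $m$ we have $|S|\ge n/(5b)$, and Lemma~\ref{lem:inf} gives
\begin{equation}\label{eq:few}
\E|U|\le(2\epsilon+5b\epsilon^2)n<\frac{n}{12b}.
\end{equation}
A \emph{target} is a box contained in the right half of the square. For large $m$ there are $N\ge M^2/3$ targets. Each holds at least $n/(bM^2)$ nodes, and is at distance at least $M/5$ from every box meeting $S$.

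\emph{Step 2: dividing the budget among scales.} Let $\mathcal L$ be the set of powers of two in $[2,M/10]$, so $|\mathcal L|=\Omega(\log m)$. For $y>0$, let $g(y)$ be the $\lceil y\rceil$-th largest of the numbers $\pi_D$. The function $g$ is nonincreasing, with integral at most $\Pi$. Set $\beta_\ell=g(N/(200\ell))$ for $\ell\in\mathcal L$. Integrating $g$ over the disjoint intervals $(N/(400\ell),N/(200\ell)]$ gives
\begin{equation}\label{eq:budget}
\sum_{\ell\in\mathcal L}\frac{\beta_\ell}{\ell}\le\frac{400\,\Pi}{N}.
\end{equation}

Call a box \emph{$\ell$-fast} if $\pi_D>\beta_\ell$. Fewer than $N/(200\ell)$ boxes are $\ell$-fast. A scale $\ell$ is \emph{good} for a target if at most $\ell/2$ such boxes lie within distance $2\ell$ of it. Each box is within that distance of at most $(4\ell+1)^2\le25\ell^2$ targets. Counting pairs, we find that $\ell$ fails to be good for at most
\[
\frac{25\ell^2\cdot N/(200\ell)}{\ell/2}=\frac N4
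\]
targets. Hence at least $N/2$ targets have at least $|\mathcal L|/2$ good scales. Fix one of them, $D_0$.

\emph{Step 3: every path is slow.} Read the iterations backward from $T$, extending the independent sequence of routes to nonpositive indices. Let $D_0,D_1,\dots$ be a self-avoiding path of neighbouring boxes. Let $W_1$ be the number of iterations read up to and including the first that activates $D_1$. Let $W_2$ be the number of further iterations read until one activates $D_2$, and so on. For a fixed path, the $W_i$ are independent geometric variables with parameters $\pi_{D_i}$. We may discard paths that enter a box with $\pi_{D_i}=0$, since they are almost surely never traversed.

Put $\kappa=2^{-19}$ and $t_\ell=\kappa\ell/\beta_\ell$. If $\ell$ is good, at least $\ell/2$ of the boxes $D_{\ell+1},\dots,D_{2\ell}$ have $\pi_{D_i}\le\beta_\ell$. If $\beta_\ell=0$, no path of $2\ell$ steps remains, and the conclusion of this step holds vacuously. Otherwise,
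\[
\Pr\Big(\sum_{i=\ell+1}^{2\ell}W_i<t_\ell\Big)
\le\binom{\lfloor t_\ell\rfloor}{\ell/2}\beta_\ell^{\ell/2}
\le(2e\kappa)^{\ell/2}\le2^{-8\ell}.
\]
This event depends on the path only through its first $2\ell$ steps, for which there are at most $8^{2\ell}=2^{6\ell}$ choices. Since $\sum_{\ell\ge2}4^{-\ell}<1/2$, with probability at least $1/2$ it occurs for no good scale and no path.

In that case, every self-avoiding path from $D_0$ with at least $M/5$ steps satisfies
\begin{equation}\label{eq:slow}
\sum_iW_i\ \ge\ \kappa\sum_{\ell\text{ good}}\frac{\ell}{\beta_\ell}
\ \ge\ T^*:=\frac{\kappa|\mathcal L|^2N}{1600\,\Pi}.
\end{equation}
The first inequality holds because the ranges $(\ell,2\ell]$ are disjoint. The second follows from Cauchy--Schwarz and~\eqref{eq:budget}.

\emph{Step 4: conclusion.} Suppose a node $v_0$ in $D_0$ is informed after $T$ iterations. Then there are nodes $v_1,\dots,v_p$ with $v_p\in S$, and iterations $T\ge i_1>\dots>i_p\ge1$, such that route $i_j$ contains $v_{j-1}$ and $v_j$. Erase repetitions and loops from the sequence of their boxes. What remains is a self-avoiding path from $D_0$ with at least $M/5$ steps. Its boxes $D_1,D_2,\dots$ are activated at strictly decreasing iterations in $\{1,\dots,T\}$. The $W_i$ always use the first available activation, so $\sum_iW_i\le T$ for this path.

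If $T<T^*$, then by~\eqref{eq:slow} all nodes of $D_0$ are uninformed with probability at least $1/2$. Summing over the targets found in Step~2 gives
\[
\E|U|\ge\frac N4\cdot\frac{n}{bM^2}\ge\frac n{12b},
\]
which contradicts~\eqref{eq:few}. Therefore
\[
\bar kT\ge\bar kT^*=\Omega(hN|\mathcal L|^2)=\Omega(m^2\log^2m/h).
\]
Together with~\eqref{eq:first}, this proves Theorem~\ref{th:low}.\hfill$\square$

\section{Practical Considerations}
\label{sec:prac}

\textbf{What must a node know in advance?} It needs $n$, the radius, and the positions of itself and its neighbours, as in~\cite{tr}. The stations are determined by $m$, and roles within a cell can be assigned in lexicographic order of position. By (R1), a node sees every node in its own cell and in the four adjoining cells. It can therefore compute its links and rates without further messages.

\textbf{How uneven is the load?} In multiscale push-sum, the busiest nodes send $O(m\log(n/\epsilon))$ messages in expectation, where $m=\Theta(\sqrt{n/\log n})$. The average is $O(\log(n/\epsilon))$. This maximum is optimal up to the logarithmic factor: in every oblivious scheme of range $1$ with $\epsilon\le1/(144b)$, some node takes part in $\Omega(m)$ of the first $T=T_\epsilon$ iterations in expectation.

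To see this, let $m$ be large, take $S$ as in Step~1, and put $p=\max_vp_v$ and $k=\lceil m/12\rceil$. By (R2), informing a given node in the right half requires $k$ edges, used at increasing iterations, that form a walk ending at that node. The expected number of such sequences is at most $\binom Tkp^k\le(eTp/k)^k$. If $Tp\le k/(2e)$, each of at least $n/(3b)$ nodes is uninformed with probability at least $1/2$, contrary to~\eqref{eq:few}.

\textbf{What if transmissions or nodes fail?} Suppose each attempt succeeds with probability at least $p$, and a message is repeated until it is acknowledged, as in the handshake model of~\cite{tr}. The computation is then unchanged, and the expected cost grows by a factor $O(1/p)$. We prove nothing for unacknowledged losses or permanent node failures. Both schemes have a root and sparse roads, so they would need repair after such failures. Path averaging has no distinguished nodes and keeps that advantage.

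\textbf{Are the schemes faster at moderate network sizes?} Our results are scaling laws, and we report no simulations. The constants were chosen to simplify the proofs. In particular, the valve rate $B$ and the constant $A$ obtained from it are very large.

\section{Discussion and Future Work}
\label{sec:disc}

On random geometric graphs with $c>5$, fixed clock rates can do the work of both the phases and the long routes of multiscale gossip. The two logarithms in the term $m^2\log^2m/h$ have separate origins. Information must pass through order $\log m$ scales, and the transmission budget must be divided among them. A random geometric graph has order $\log n$ nodes per cell, which absorbs one of these factors. This is why the range needed for linear cost is $\log n$ there and $\log^2n$ on the grid.

Several questions remain. We have shown that unmodified push-sum attains the optimal tradeoff on $G(n,r)$ at $h=1$, and we do not know whether it does so for every $h$ and $\epsilon$. Radii closer to the connectivity threshold would require roads that avoid empty cells. It would also be useful to know the optimal cost when a scheme must survive the loss of a constant fraction of its nodes without changing its rates.

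\appendices
\section{Standard estimates}

\emph{Regularity of $G(n,r)$.} Let $m=\lceil\sqrt5/r\rceil$. Points in equal or side-adjacent cells are at distance at most $\sqrt5/m\le r$, which gives (R1). For large $n$ we have $rm\le\sqrt5+r\le3$, which gives (R2). The number of nodes in a cell is binomial with mean $\nu=(c/5+o(1))\log n$. By the Chernoff bounds, it lies outside $[\nu/b,b\nu]$ with probability at most $e^{-\nu H(1/b)}+e^{-\nu H(b)}$, where $H(y)=y\log y-y+1$. As $b\to\infty$, we have $H(1/b)\to1$ and $H(b)\to\infty$. Since $c>5$, we can choose $b$ so that both exceed $5/c$. A union bound over the at most $n$ cells gives (R3) with probability tending to one.

\emph{Inequality~\eqref{eq:exp}.} Let the rates be $\lambda_i\ge q$. Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$,
\[
\E e^{qY/2}=\prod_i\Big(1-\frac{q}{2\lambda_i}\Big)^{-1}\le e^{q\E Y}.
\]
Now apply Markov's inequality.

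\emph{Inequality~\eqref{eq:poi}.} The number $P$ of rings by time $t$ is Poisson with mean $\lambda t$. Hence $\Pr(P\ge3\lambda t)\le e^{-3\lambda t}\,\E e^{P}=e^{(e-4)\lambda t}\le e^{-t}$.

\end{document}
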